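\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ox}{\overline{x}}
\newcommand{\og}{\overline{g}}

\begin{document}

\title{Rounds of Adaptivity of Stochastic Gradient Methods\\ for Non-convex Generalized Smooth Optimization}
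\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often a stochastic gradient method has to revise its coefficients in order to find an $\epsilon$-stationary point of a non-convex $(L_0,L_1)$-smooth function, when the noise variance is at most $A(f-f^*)+B\|\nabla f\|^2+C$. The methods considered know the problem parameters, move in the span of the observed gradients, and run in $R$ rounds, with all step sizes and momentum parameters fixed at the start of each round. Let $\Delta$ bound the initial gap, let $N=L_0\Delta/\epsilon^2$, and suppose that $\kappa=L_1^2\Delta/L_0\ge1$ and $\epsilon\le L_0/L_1$. We show that a safeguarded Randomized Stochastic Accelerated Gradient (RSAG) method succeeds with constant probability after
$\cO\big(N\big[(1+B)\sqrt{1+\kappa/R}+(A\Delta+C)/\epsilon^2\big]\big)$
oracle calls. For $B\ge1$, large $N$ and unrestricted dimension, this is optimal for every $R$, up to a factor $\log(2+\kappa/R)$, among methods that give non-negative weights to the gradients of the current round. For arbitrary real and possibly random weights, we prove the lower bound with the exponent $1/4$ in place of $1/2$. Consequently, if also $A\Delta+C\le B\epsilon^2$, then $\Theta(\kappa)$ rounds are necessary and sufficient to match fully adaptive methods up to a constant factor.
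\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{align}\label{problem}
\min_{x\in\mR^d}f(x),
\end{align}
where $f$ is differentiable, possibly non-convex, and accessible through unbiased estimates $g(x)$ of its gradient. Starting from $x_1$ with $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$, we look for an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

If $\nabla f$ is Lipschitz and the noise has bounded variance, Stochastic Gradient Descent (SGD) with a tuned constant step size is minimax optimal \cite{ghadimi2013,arjevani2023}. A method that knows the problem parameters then gains nothing, in the worst case, by adjusting its coefficients to the gradients it sees. Both assumptions have since been relaxed. For the noise, \cite{khaled2023} introduced the relaxed affine variance condition
\begin{align}\label{noise}
\mE\|g(x)-\nabla f(x)\|^2\le A\left(f(x)-f^*\right)+B\|\nabla f(x)\|^2+C.
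\end{align}
For the objective, \cite{zhang2020why} allowed the curvature to grow with the gradient. We use the first-order form of their condition, due to \cite{zhang2020improved}.

\begin{definition}[$(L_0,L_1)$-smoothness]\label{def smooth}
Let $L_0,L_1>0$. A differentiable function $f$ is $(L_0,L_1)$-smooth if
\[
\|\nabla f(y)-\nabla f(x)\|\le\left(L_0+L_1\|\nabla f(x)\|\right)\|y-x\|\qquad\text{whenever }\|y-x\|\le1/L_1.
\]
\end{definition}

Two dimensionless quantities describe such a problem,
\begin{align}\label{N kappa}
N=\frac{L_0\Delta}{\epsilon^2},\qquad\kappa=\frac{L_1^2\Delta}{L_0}.
\end{align}
Throughout, we assume $\kappa\ge1$ and $\epsilon\le L_0/L_1$, so that $N\ge\kappa$. With exact gradients, clipped Gradient Descent (GD) needs $\cO(N)$ iterations \cite{zhang2020improved}. GD and the heavy-ball method with constant parameters need $\tilde\Omega(\kappa N)$ \cite{zhang2020why,crawshaw2022,wang2024}. This gap is the usual theoretical argument for adaptivity under generalized smoothness.

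Yu, Hong and Lin \cite{yu2025} combined the two relaxations. They analyzed the RSAG template of \cite{ghadimi2016} under Definition \ref{def smooth} and an almost-sure form of \eqref{noise}, once with step sizes fixed in advance and once with AdaGrad-Norm step sizes. Both choices gave the rate $\tilde\cO(1/\sqrt T)$ after $T$ iterations, with or without momentum. Two questions remain. Is adaptivity really needed in this model, given that the lower bounds above concern two particular algorithms? If so, how much of it is needed?

We measure adaptivity in rounds. Within a round, each query is a prescribed point minus a prescribed linear combination of the stochastic gradients obtained earlier in that round. Between rounds, the method may inspect everything it has seen, return to a checkpoint, and choose new coefficients. It must stay in $x_1$ plus the span of the observed gradients, and it may know the problem parameters. One round covers every predetermined step-size and momentum schedule, while one round per query covers clipping and AdaGrad-Norm. Let $\cT_R$ be the least number of oracle calls with which an $R$-round method reaches an $\epsilon$-stationary point with probability $2/3$, in every dimension. Let $\cT_R^+$ be the same quantity when the weights within a round are non-negative, as they are in RSAG. Our contributions are the following.

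\begin{enumerate}[(a)]
\item For every $R\ge1$, RSAG with random momentum parameters and two rarely active safeguards gives
\[
\cT_R\le\cT_R^+\le\cO\left(N\left[(1+B)\sqrt{1+\kappa/R}+\frac{A\Delta+C}{\epsilon^2}\right]\right).
\]
\item If $B\ge1$ and $N$ exceeds an absolute constant, then for every $R\ge1$:
\begin{enumerate}[(i)]
\item for non-negative weights, the bound in (a) is tight up to one logarithm,
\[
\cT_R^+\ge\Omega\left(N\left[(1+B)\frac{\sqrt{1+\kappa/R}}{\log(2+\kappa/R)}+\frac{A\Delta+C}{\epsilon^2}\right]\right);
\]
\item for arbitrary real weights, deterministic or random,
\[
\cT_R\ge\Omega\left(N\left[(1+B)\frac{(1+\kappa/R)^{1/4}}{\sqrt{\log(2+\kappa/R)}}+\frac{A\Delta+C}{\epsilon^2}\right]\right).
\]
\end{enumerate}
We do not determine the exact exponent for real weights. It lies between $1/4$ and $1/2$.
\item Suppose, in addition to the conditions in (b), that $A\Delta+C\le B\epsilon^2$. Then $\Theta(\kappa)$ rounds are necessary and sufficient to come within a constant factor of the best method with unlimited rounds. This holds for weights of any sign, and the number of rounds does not depend on $\epsilon$. In particular, every one-round method loses a factor polynomial in $\kappa$.
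\end{enumerate}

Section \ref{sec discussions} reviews related work, and Section \ref{sec prelim} gives the assumptions, the class of methods and the algorithm. The theorems are stated in Section \ref{sec main}. The upper bounds are proved in Section \ref{sec upper} and the lower bounds in Section \ref{sec lower}. The appendix contains elementary lemmas and one deferred construction.

\paragraph{Notations}
We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The symbols $\cO,\Omega,\Theta$ hide absolute constants only, and a tilde also hides logarithmic factors. The letter $c$ denotes a positive absolute constant whose value may change.

\section{Discussions}\label{sec discussions}
We restrict attention to the work closest to our question and to the sources of our techniques.

\paragraph{Generalized Smoothness and Adaptivity}
The lower bound for GD with a constant step size goes back to \cite{zhang2020why} and was revised in \cite{crawshaw2022}. It was extended in \cite{wang2024} to the heavy-ball method with constant parameters. For non-increasing step sizes, \cite{liu2025} proved a lower bound under a different condition, in which the curvature grows with the function value gap. Lower bounds for several AdaGrad variants, and for step sizes that depend on the current gradient only, appear in \cite{crawshaw2025}. Each of these results treats a particular form of update. Our lower bounds share with them the idea of making the method jump over a steep part of the objective. Upper bounds for SGD with predetermined step sizes are given in \cite{li2023,yu2025}. For convex objectives, which we do not treat, see \cite{tyurin2025,rudomanov2026,yu2026}. Table \ref{table} summarizes the non-convex results.

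\paragraph{Accelerated Gradient Descent}
Evaluating the gradient at a random point of a segment gives an unbiased estimate of a difference of function values. We take this device from \cite{cutkosky2023,zhang2024}. It is also behind continuized acceleration \cite{even2021}, which \cite{hermant2026} applied to non-convex functions with Lipschitz gradient and Hessian. The use of a mechanical energy together with momentum resets follows \cite{jin2018,lilin2023}. The additional point here is to count how often the safeguards act, as a function of the momentum length.

\paragraph{Oracle Lower Bounds and Rounds}
Our hard instances contain the chain function of \cite{carmon2020}, and they withhold coordinates at random as in \cite{arjevani2023}. They also use an oracle that is biased except on a rare compensating event, an idea found in lower bounds for parameter-free methods \cite{attia2024,khaledjin2024}. One-round methods include the fixed-step first-order methods of \cite{drori2014}. Our rounds differ from those of parallel optimization \cite{nemirovski1994,bubeck2019}, where the query points of a round are themselves fixed in advance. They are closer to the practice of inspecting a training run occasionally and rolling it back after a loss spike \cite{palm2023}.

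\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\caption{Oracle calls needed for an $\epsilon$-stationary point. Terms involving $A$ and $C$ are omitted.}\label{table}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\textbf{Algorithm}&\textbf{Rounds}&\textbf{Noise}&\textbf{Bound}\\\hline
\cite{zhang2020improved}&clipped GD&unlimited&none&$\cO(N)$\\\hline
\cite{crawshaw2022,wang2024}&GD, heavy ball (constant)&$1$&none&$\tilde\Omega(\kappa N)$\\\hline
\cite[Thm 1]{yu2025}&SGD, RSAG&$1$&almost sure&at best $\cO((1+B)\kappa N)$\\\hline
Thm \ref{thm rounds}&safeguarded RSAG&$R$&\eqref{noise}&$\cO((1+B)N\sqrt{1+\kappa/R})$\\\hline
Thm \ref{thm nonneg}&all non-negative weights&$R$&\eqref{noise}, $B\ge1$&$\tilde\Omega(BN\sqrt{1+\kappa/R})$\\\hline
Thm \ref{thm signed}&all real weights&$R$&\eqref{noise}, $B\ge1$&$\tilde\Omega(BN(1+\kappa/R)^{1/4})$\\\hline
\end{tabular}
\end{table}

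\section{Preliminaries}\label{sec prelim}
\paragraph{Assumptions}
An instance consists of a function $f$ on some $\mR^d$, a point $x_1$, and an oracle. At a query $x$, the oracle draws a fresh sample $z$ and returns $g(x;z)$. As in \cite{arjevani2023}, $g$ may be any measurable map; it need not be the gradient of a sample function. We assume the following.
\begin{enumerate}
\item\label{ass 1}\textbf{Objective:} $f$ is $(L_0,L_1)$-smooth and $f(x_1)-f^*\le\Delta$.
\item\label{ass 2}\textbf{Unbiasedness:} $\mE_z[g(x;z)]=\nabla f(x)$ for all $x$.
\item\label{ass 3}\textbf{Relaxed affine variance:} \eqref{noise} holds for all $x$, with constants $A,B,C\ge0$.
\end{enumerate}

\begin{definition}[$R$-round method]\label{def rounds}
An $R$-round method proceeds in at most $R$ rounds. At the beginning of a round, using the answers from earlier rounds and its own randomness, it selects a length $\ell$, real weights $(H_{t,s})_{1\le s<t\le\ell}$, and points
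\[
a_1,\dots,a_\ell\in x_1+\mathrm{span}\{\text{answers from earlier rounds}\}.
\]
For $t=1,\dots,\ell$, it then queries the point $a_t-\sum_{s<t}H_{t,s}g_s$ and receives the answer $g_t$. The method is called non-negative if it always selects $H_{t,s}\ge0$.
\end{definition}

Fix $L_0,L_1,\Delta,A,B,C,\epsilon$, all of which the method may use. We define $\cT_R$ as the least $M$ for which some $R$-round method makes at most $M$ oracle calls and, on every instance, queries an $\epsilon$-stationary point with probability at least $2/3$. Restricting to non-negative methods defines $\cT_R^+$. We also set $\cT_\infty=\inf_R\cT_R$. The method is not required to identify the stationary point, which makes the lower bounds stronger.

\begin{example}\label{ex rsag}
RSAG \cite{ghadimi2016,yu2025} starts from $\tilde x_1=x_1$ and iterates
\[
\ox_t=\alpha_tx_t+(1-\alpha_t)\tilde x_t,\qquad x_{t+1}=x_t-\theta_tg_t,\qquad\tilde x_{t+1}=\ox_t-\gamma_tg_t,
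\]
where $g_t$ is a stochastic gradient at $\ox_t$. Suppose that $\alpha_t\in[0,1]$ and $\theta_t,\gamma_t\ge0$ are chosen in advance, possibly at random. By induction, this is a non-negative one-round method, with or without mini-batches. The choice $\gamma_t=\theta_t$ gives SGD with an arbitrary schedule.
\end{example}

\begin{example}
Negative step sizes and finite-difference Hessian-vector products fit into one round with real weights. Clipped SGD, normalized SGD, AdaGrad-Norm and the adaptive RSAG of \cite{yu2025} use one round per iteration.
\end{example}

Our upper bounds are attained by Algorithm \ref{alg}. We say that it \emph{intervenes} at iteration $t$ if $\hat g_t\ne g_t$ or if the reset in line 8 is executed. Between interventions, it is RSAG with constant step sizes.

\begin{algorithm}[H]
\caption{Safeguarded RSAG}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$, batch size $b$, momentum length $k\ge32$, and $\tilde x_1=x_1$.
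\State Let $\gamma=\frac{8}{L_0k^2}$, $\theta=\gamma+\frac1{L_0k}$ and $\Lambda=\frac{L_0k^2}{32L_1}$.
\For{$t=1,\dots,T$}
\State Draw $\alpha_t\in[0,1]$ with density $k(1-\alpha)^{k-1}$, independently of the past;
\State $\ox_t=\alpha_tx_t+(1-\alpha_t)\tilde x_t$;
\State Let $g_t$ be the average of $b$ oracle answers at $\ox_t$;
\State $\hat g_t=g_t/\max\{1,\|g_t\|/\Lambda\}$;
\State $x_{t+1}=x_t-\theta\hat g_t$ and $\tilde x_{t+1}=\ox_t-\gamma\hat g_t$;
\State If $\|x_{t+1}-\tilde x_{t+1}\|>\frac{k}{32L_1}$, reset $x_{t+1}=\tilde x_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec main}
We first state the upper bounds, then the lower bounds, and finally their consequence for the number of rounds. Recall the standing conditions $\kappa\ge1$ and $\epsilon\le L_0/L_1$.

\subsection{Results of Safeguarded RSAG}
\begin{theorem}\label{thm rsag}
Suppose that Assumptions \ref{ass 1}--\ref{ass 3} hold. Run Algorithm \ref{alg} with $k\ge32$ and
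\begin{align}\label{batch}
b=\left\lceil\max\left\{1,\ 256B,\ \frac{54\,T(A\Delta+C)}{k^2L_0\Delta}\right\}\right\rceil.
\end{align}
Then
\begin{align}\label{rate}
\frac1T\sum_{t=1}^T\mE\left[\min\left\{\|\nabla f(\ox_t)\|^2,\frac{L_0^2}{L_1^2}\right\}\right]\le\frac{20\,kL_0\Delta}{T},
\end{align}
and the expected number of iterations at which the algorithm intervenes is at most $4096\,\kappa/k^2$.
\end{theorem}

Thus a longer momentum increases the number of iterations linearly and decreases the number of interventions quadratically.\begin{remark}
The truncation in \eqref{rate} is necessary. The term $\|\nabla f(x_1)\|^2$ alone can be of order $L_1^2\Delta^2$. The untruncated average used in \cite{yu2025} therefore requires $\Omega(\kappa N)$ iterations of every method. Since $\epsilon\le L_0/L_1$, the truncated average still bounds the fraction of iterates that are not $\epsilon$-stationary.
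\end{remark}

An intervention can be applied after the fact, by returning to the iteration at which it was due. This leads to the following bound.

\begin{theorem}\label{thm rounds}
For all $A,B,C\ge0$ and every integer $R\ge1$,
\begin{align}\label{upper}
\cT_R\le\cT_R^+\le\cO\left(N\left[(1+B)\sqrt{1+\kappa/R}+\frac{A\Delta+C}{\epsilon^2}\right]\right).
\end{align}
\end{theorem}

\subsection{Lower Bounds for Methods with Few Rounds}
There is an absolute constant $N_0$ for which the next two theorems hold. The hard instances are high-dimensional.

\begin{theorem}\label{thm nonneg}
Let $B\ge1$, $A,C\ge0$ and $N\ge N_0$. For every integer $R\ge1$,
\[
\cT_R^+\ge cN\left[(1+B)\frac{\sqrt{1+\kappa/R}}{\log(2+\kappa/R)}+\frac{A\Delta+C}{\epsilon^2}\right].
\]
\end{theorem}

Theorems \ref{thm rounds} and \ref{thm nonneg} determine $\cT_R^+$ up to a logarithm that involves neither $\epsilon$ nor the noise parameters. The next theorem places no restriction on the weights.

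\begin{theorem}\label{thm signed}
Let $B\ge1$, $A,C\ge0$ and $N\ge N_0$. For every integer $R\ge1$,
\[
\cT_R\ge cN\left[(1+B)\frac{(1+\kappa/R)^{1/4}}{\sqrt{\log(2+\kappa/R)}}+\frac{A\Delta+C}{\epsilon^2}\right].
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $B\ge1$, $A\Delta+C\le B\epsilon^2$ and $N\ge N_0$. Then $\cT_\infty=\Theta(BN)$ and $\cT^+_{\lceil\kappa\rceil}\le\cO(\cT_\infty)$. Conversely, if $\cT_R\le M\cT_\infty$ for some $M\ge1$, then $R\ge c\kappa/M^5$.
\end{corollary}
\begin{proof}
Theorem \ref{thm signed} gives $\cT_R\ge cBN(1+\kappa/R)^{1/5}$ for every $R$, and Theorem \ref{thm rounds} gives $\cT^+_{\lceil\kappa\rceil}\le\cO(BN)$. All three claims follow.
\end{proof}

\begin{remark}
Some condition on $A\Delta+C$ is needed in Corollary \ref{cor}. If $A\Delta+C\ge(1+B)\sqrt\kappa\,\epsilon^2$, then the last term in \eqref{upper} dominates for every $R$. Under the conditions of Theorem \ref{thm signed}, a single round is then already optimal up to a constant factor.
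\end{remark}

\paragraph{Normalization}
In the proofs, we replace $f$ by $x\mapsto\frac{L_1^2}{L_0}f(x/L_1)$. This multiplies gradients and $\epsilon$ by $L_1/L_0$, and all weights by $L_0$. It does not change $N$, $\kappa$, $B$ or $(A\Delta+C)/\epsilon^2$. Hence we assume from now on that
\[
L_0=L_1=1,\qquad\Delta=\kappa\ge1,\qquad\epsilon\le1,\qquad N=\kappa/\epsilon^2.
\]

\section{Analysis of Safeguarded RSAG}\label{sec upper}
We follow the energy $f(\tilde x_t)+\frac12\|x_t-\tilde x_t\|^2$. The law of $\alpha_t$ is chosen so that the move from $\tilde x_t$ to $\ox_t$ produces no curvature error in expectation. Lemma \ref{lem energy} shows that the energy is dissipated, and that each intervention dissipates an amount of order $k^2$. This bounds the number of interventions. A cross term between the momentum and the gradient then converts the dissipation into \eqref{rate}.

Throughout this section, $f^*=0$, $\gamma=8/k^2$ and $\Lambda=k^2/32$. Let $\og_t=\nabla f(\ox_t)$ and $\xi_t=g_t-\og_t$, and set
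\[
p_t=x_t-\tilde x_t,\qquad p_t'=(1-\alpha_t)p_t,\qquad p_t^+=p_t'-\hat g_t/k.
\]
Then $\ox_t=\tilde x_t+\alpha_tp_t$ and $\|p_t\|\le k/32$. Moreover, $p_{t+1}=0$ after a reset, and $p_{t+1}=p_t^+$ otherwise. Define
\begin{gather*}
Q_t=\la g_t,\hat g_t\ra=\min\{\|g_t\|^2,\Lambda\|g_t\|\},\qquad X_t=\|\xi_t\|\|\hat g_t\|,\qquad I_t=\tfrac12\|p_t^+\|^2-\tfrac12\|p_{t+1}\|^2\ge0,\\
E_t=f(\tilde x_t)+\tfrac12\|p_t\|^2,\qquad D_t=\frac{\|p_t\|^2}{k+2}+\frac{2Q_t}{k^2}+I_t,\qquad\sigma_t^2=\frac{Af(\ox_t)+C}{b}.
\end{gather*}
Directly from the definitions,
\begin{align}\label{Q facts}
\|\hat g_t\|^2\le Q_t,\qquad\|g_t-\hat g_t\|\le\frac{Q_t}{\Lambda},\qquad\la\og_t,\hat g_t\ra\ge Q_t-X_t,\qquad\|\og_t\|\|\hat g_t\|\le Q_t+X_t.
\end{align}
We write $\mE_t$ for the expectation given the history up to and including $\alpha_t$. All steps have bounded length, so the expectations below are finite.

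\subsection{Energy Dissipation}
\begin{lemma}\label{lem clip}
Under the conditions of Theorem \ref{thm rsag}, $\mE_tX_t\le\frac14\mE_tQ_t+2\sigma_t^2$.
\end{lemma}
\begin{proof}
Consider the Huber function, equal to $\frac12\|v\|^2$ for $\|v\|\le\Lambda$ and to $\Lambda\|v\|-\frac12\Lambda^2$ otherwise. It is convex, and it lies between $\frac12\min\{\|v\|^2,\Lambda\|v\|\}$ and $\min\{\|v\|^2,\Lambda\|v\|\}$. By Jensen's inequality,
\[
\min\{\|\og_t\|^2,\Lambda\|\og_t\|\}\le2\mE_tQ_t.
\]
Let $r^2=\mE_t\|\hat g_t\|^2$, so that $r^2\le\min\{\Lambda^2,\mE_tQ_t\}$. Treating the cases $\|\og_t\|\le\Lambda$ and $\|\og_t\|>\Lambda$ separately gives $r\|\og_t\|\le2\mE_tQ_t$. By \eqref{batch}, $\mE_t\|\xi_t\|^2\le\|\og_t\|^2/256+\sigma_t^2$. The Cauchy-Schwarz and Young inequalities now yield
\[
\mE_tX_t\le\left(\tfrac1{16}\|\og_t\|+\sigma_t\right)r\le\tfrac18\mE_tQ_t+\tfrac18r^2+2\sigma_t^2\le\tfrac14\mE_tQ_t+2\sigma_t^2.\qedhere
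\]
\end{proof}

\begin{lemma}\label{lem energy}
Under the conditions of Theorem \ref{thm rsag}, $\mE[E_{t+1}+D_t]\le\mE E_t+\frac{18}{k^2}\mE\sigma_t^2$.
\end{lemma}
\begin{proof}
We have $\gamma\|\hat g_t\|\le1/4$ and $\gamma\le1/4$. Lemma \ref{lem basic}(i) and \eqref{Q facts} give
\begin{align*}
f(\tilde x_{t+1})&\le f(\ox_t)-\gamma\la\og_t,\hat g_t\ra+\frac{1+\|\og_t\|}{2}\gamma^2\|\hat g_t\|^2\\
&\le f(\ox_t)-\gamma(Q_t-X_t)+\frac\gamma8Q_t+\frac\gamma8(Q_t+X_t).
\end{align*}
Since $\|p_t'\|/k\le1/32$ and $1/(32\Lambda)=1/k^2=\gamma/8$, we also have
\[
\tfrac12\|p_t^+\|^2=\tfrac12\|p_t'\|^2-\frac{\la\hat g_t,p_t'\ra}{k}+\frac{\|\hat g_t\|^2}{2k^2}
\le\tfrac12\|p_t'\|^2-\frac{\la g_t,p_t'\ra}{k}+\frac\gamma8Q_t+\frac\gamma{16}Q_t.
\]
When the two inequalities are added, the terms in $Q_t$ and $X_t$ sum to $\gamma(-\frac9{16}Q_t+\frac98X_t)$. By Lemma \ref{lem clip},
\begin{align}\label{one step}
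\mE_t\left[E_{t+1}+I_t+\frac{2Q_t}{k^2}\right]\le f(\ox_t)-\frac{\la\og_t,p_t'\ra}{k}+\tfrac12\|p_t'\|^2+\frac{18\sigma_t^2}{k^2}.
\end{align}
It remains to average over $\alpha_t$. Since $\mathbb P(\alpha_t>\alpha)=(1-\alpha)^k$,
\[
\mE_{\alpha_t}f(\ox_t)-f(\tilde x_t)=\int_0^1(1-\alpha)^k\la\nabla f(\tilde x_t+\alpha p_t),p_t\ra\,d\alpha=\frac1k\mE_{\alpha_t}\la\og_t,p_t'\ra.
\]
Also, $\mE(1-\alpha_t)^2=k/(k+2)$, so $\mE_{\alpha_t}\frac12\|p_t'\|^2=\frac12\|p_t\|^2-\|p_t\|^2/(k+2)$. Substituting both identities into \eqref{one step} proves the lemma.
\end{proof}

\begin{proposition}\label{prop budget}
Under the conditions of Theorem \ref{thm rsag}, $\mE E_{l+1}+\sum_{t=1}^l\mE D_t\le2\kappa$ for all $0\le l\le T$.
\end{proposition}
\begin{proof}
We use induction on $l$, starting from $E_1\le\kappa$. Suppose that $\mE E_t\le2\kappa$ for all $t\in[l]$. By Lemma \ref{lem basic}(ii) and $\|p_t\|\le k/32$,
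\[
f(\ox_t)\le\left(E_t+\tfrac12\right)\re^{k\alpha_t/16},\qquad\text{where}\qquad\mE\,\re^{k\alpha_t/16}\le\frac{k}{k-1-k/16}\le\frac65.
\]
Hence $\mE f(\ox_t)\le3\kappa$ and $\mE\sigma_t^2\le3(A\kappa+C)/b$ for $t\in[l]$. Summing Lemma \ref{lem energy} over $t\in[l]$ and using \eqref{batch},
\[
\mE E_{l+1}+\sum_{t=1}^l\mE D_t\le\kappa+\frac{54T(A\kappa+C)}{k^2b}\le2\kappa.\qedhere
\]
\end{proof}

\subsection{Stationarity and the Number of Rounds}
\begin{proof}[Proof of Theorem \ref{thm rsag}]
If $\hat g_t\ne g_t$, then $2Q_t/k^2\ge2\Lambda^2/k^2=k^2/512$. If a reset occurs, then $I_t\ge k^2/2048$. So $D_t\ge k^2/2048$ at each intervention, and Proposition \ref{prop budget} bounds their expected number by $4096\kappa/k^2$.

To prove \eqref{rate}, draw one further parameter $\alpha_{T+1}$, which defines $\ox_{T+1}$ and $p_{T+1}'$. Let
\[
h_t=\frac{\og_t}{\max\{1,\|\og_t\|\}},\qquad W_t=\la h_t,p_t'\ra.
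\]
From $\hat g_t/k=p_t'-p_t^+$, we obtain the identity
\begin{align}\label{cross}
\frac{\la h_t,\hat g_t\ra}{k}=W_t-W_{t+1}+\la h_{t+1}-h_t,p_{t+1}'\ra-\alpha_{t+1}\la h_t,p_{t+1}\ra-\la h_t,p_t^+-p_{t+1}\ra.
\end{align}
We bound the last three terms in turn, using $\mE\alpha_{t+1}\le1/k$ and $\gamma\le1/(4k)$. Since $\ox_{t+1}-\ox_t=-\gamma\hat g_t+\alpha_{t+1}p_{t+1}$, Lemma \ref{lem basic}(iii) gives
\[
\mE\la h_{t+1}-h_t,p_{t+1}'\ra\le2\mE\left[\left(\gamma\|\hat g_t\|+\alpha_{t+1}\|p_{t+1}\|\right)\|p_{t+1}\|\right]\le\frac8{k^2}\mE Q_t+\frac{9}{4k}\mE\|p_{t+1}\|^2.
\]
The next term has expectation at most $\mE[\|h_t\|^2+\|p_{t+1}\|^2]/(2k)$. The last term vanishes unless a reset occurs. In that case $\|p_t^+\|>1$, so it is at most $\|p_t^+\|^2=2I_t$.

For the left side of \eqref{cross}, the bound \eqref{Q facts} and $k\ge32$ give
\[
\frac{\mE_t\la h_t,\hat g_t\ra}{k}\ge\frac{\la h_t,\og_t\ra}{k}-\frac{\mE_tQ_t}{k\Lambda}\ge\frac{\|h_t\|^2}{k}-\frac{\mE_tQ_t}{k^2}.
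\]
Combining these estimates,
\[
\frac{\mE\|h_t\|^2}{2k}\le\mE\left[W_t-W_{t+1}+\frac{9Q_t}{k^2}+\frac{3\|p_{t+1}\|^2}{k}+2I_t\right].
\]
Now $W_1=0$, $-W_{T+1}\le\|p_{T+1}\|\le\frac12+E_{T+1}$ and $3\|p_{T+1}\|^2/k\le E_{T+1}$. Summing over $t\in[T]$ and applying Proposition \ref{prop budget}, we get
\[
\frac1{2k}\sum_{t=1}^T\mE\|h_t\|^2\le\frac12+2\mE E_{T+1}+\frac92\sum_{t=1}^T\mE D_t\le10\kappa.
\]
This is \eqref{rate}, because $\|h_t\|^2=\min\{\|\og_t\|^2,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm rounds}]
As $\cT_R^+$ is non-increasing in $R$, we may assume $R\le\lceil\kappa\rceil\le2\kappa$. Let
\[
k=300\sqrt{\kappa/R},\qquad T=\lceil200kN\rceil,\qquad\ell=\lceil2T/R\rceil,
\]
and take $b$ from \eqref{batch}. Note that $k\ge32$ and $R\le T$.

We simulate Algorithm \ref{alg} in rounds. At the start of a round, draw $\ell$ fresh parameters $\alpha_t$. From the current pair $(x_t,\tilde x_t)$, run $\ell$ iterations with both safeguards switched off. By Example \ref{ex rsag}, this is an admissible round with non-negative weights. Afterwards, find the first iteration of the round at which Algorithm \ref{alg} would have intervened. If there is one, recompute its update with the safeguards and discard all later iterations of the round. Whether an iteration is retained depends only on earlier iterations. The retained iterations therefore have the law of Algorithm \ref{alg}, and every retained $\ox_t$ has been queried.

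By Theorem \ref{thm rsag} and Markov's inequality, the probability of at least $R/2$ interventions in the first $T$ iterations is at most $8192/300^2<0.1$. Otherwise there are at most $\lceil R/2\rceil-1$ interventions. A round without an intervention contributes $\ell$ iterations, so $\lceil R/2\rceil$ such rounds suffice. In this case, $T$ iterations are completed within $2\lceil R/2\rceil-1\le R$ rounds.

By \eqref{rate}, a uniformly chosen point among $\ox_1,\dots,\ox_T$ fails to be $\epsilon$-stationary with probability at most $20kN/T\le0.1$. The simulation, stopped after $R$ rounds, thus succeeds with probability at least $0.8$. Its number of oracle calls is at most
\[
R\ell b\le3Tb\le\cO\left((1+B)kN+\frac{N^2(A\kappa+C)}{\kappa}\right).
\]
Since $N/\kappa=1/\epsilon^2$, this proves \eqref{upper}.
\end{proof}

\section{Analysis of Methods with Few Rounds}\label{sec lower}
We begin with an outline. The hard function is the sum of a chain, cut into $4R$ blocks, and of one \emph{trap} for each block. The traps have their own coordinates. When the method enters a block, the noise gives the corresponding trap a tiny push. The same weights act on all coordinates. Hence a method that crosses the block quickly, within one round, also amplifies this push exponentially. The gradient in the trap then becomes so large that the multiplicative noise can conceal the entrance to the next block.

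Amplification requires a potential that is unbounded below. We make it bounded by inserting thin, steep walls. The size of the push is random on a logarithmic scale, so the method cannot know when it will reach a wall. Unless it makes many queries, it steps over all the walls and never sees them.

Section \ref{sec chain} introduces the chain and the walls. Section \ref{sec reduction} reduces both lower bounds to the construction of an amplifier. Sections \ref{sec nonneg} and \ref{sec signed} construct amplifiers for non-negative and for real weights.

\subsection{Chains and Walls}\label{sec chain}
All hard instances start at the origin. By Definition \ref{def rounds}, a query then vanishes on every coordinate on which all earlier answers vanish. Their objectives are $C^2$ and satisfy
\begin{align}\label{hessian}
\|\nabla^2f(x)\|\le\tfrac12\left(1+\|\nabla f(x)\|\right)\qquad\text{for all }x.
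\end{align}
This implies $(1,1)$-smoothness by Lemma \ref{lem gronwall}. The property \eqref{hessian} is preserved when functions of disjoint groups of variables are added. The following lemma is proved in Appendix \ref{app walls}.

\begin{lemma}\label{lem walls}
Let $K=2000$. There is an absolute constant $\rho_0\ge3$ with the following property. For $\rho\ge\rho_0$, set
\[
\rho_i=2^i\rho,\qquad S=\bigcup_{i\ge0}\left[\rho_i,\ \rho_i+K\log\rho_i\right].
\]
Suppose that $\Phi\in C^2(\mR^D)$ satisfies
\begin{align}\label{Phi}
\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad\|\nabla^2\Phi\|\le1/K.
\end{align}
Then there is $\Phi^\sharp\in C^2(\mR^D)$ that satisfies \eqref{hessian}, with $\Phi^\sharp(0)=0$, $\inf\Phi^\sharp\ge-\rho^2$, and $\nabla\Phi^\sharp(u)=\nabla\Phi(u)$ whenever $\|u\|\notin S$.
\end{lemma}

The walls occupy a small set of radii on the logarithmic scale:
\begin{align}\label{log measure}
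\int_S\frac{dr}{r}\le\sum_{i\ge0}\frac{K\log\rho_i}{\rho_i}\le\frac{4K\log\rho}{\rho}.
\end{align}

Next, we describe a variant of the chain of \cite{carmon2020}. Fix non-decreasing $C^2$ functions $\psi,\varphi:\mR\to[0,1]$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, $\varphi(b)=\frac12+\frac b4$ on $[-1,1]$, and $\varphi'=0$ outside a bounded interval. Let
\[
U(a,b)=\mu\left[\psi(-a)\varphi(-b)-\psi(a)\varphi(b)\right],
\]
where the absolute constant $\mu\in(0,1]$ is chosen so that $\|\nabla^2U\|\le1/(10K)$. The partial derivatives $U_1,U_2$ have the following properties.
\begin{itemize}
\item[(U1)] $|U|\le\mu$, $U_1\le0$ and $U_2\le0$.
\item[(U2)] $U$ and $\nabla U$ vanish when $|a|\le1/2$. In particular, $\|\nabla U(a,b)\|\le|a|/(10K)$.
\item[(U3)] $U_2(a,b)=-\frac\mu4\psi(|a|)$ when $|b|\le1$.
\item[(U4)] $|U_1(a,b)|\le2|U_1(a,0)|$ for all $a,b$.
\end{itemize}
Let $\lambda=8\epsilon/\mu$. For $y\in\mR^M$, write $Y_i=y_i/\lambda$ and $Y_0=1$, and define
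\[
F_M(y)=\lambda^2\sum_{i=1}^MU(Y_{i-1},Y_i),\qquad\text{so that}\qquad\partial_iF_M(y)=\lambda\left[U_2(Y_{i-1},Y_i)+U_1(Y_i,Y_{i+1})\right].
\]
The last term is absent for $i=M$. By (U1), the two terms never cancel.

\begin{lemma}\label{lem chain}
Let $1\le M\le\mu N/256$. Then $\|\nabla^2F_M\|\le1/2$ and $F_M(0)-\inf F_M\le\kappa/2$. If $i\ge2$ and $y_{i-1}=y_i=0$, then $\partial_iF_M(y)=0$. If $y_M=0$, then $\|\nabla F_M(y)\|\ge2\epsilon$.
\end{lemma}
\begin{proof}
Separating the terms with even and odd $i$ gives $\|\nabla^2F_M\|\le2/(10K)$. The gap is at most $2\mu\lambda^2M=128\epsilon^2M/\mu\le\kappa/2$. The third claim follows from (U2). For the last, let $i$ be the first index with $|Y_i|<1$. Then $|Y_{i-1}|\ge1$, and (U1) and (U3) give $|\partial_iF_M(y)|\ge\lambda\mu/4=2\epsilon$.
\end{proof}

The part of the lower bounds that does not involve $R$ follows from the argument of \cite{arjevani2023}. We include it for completeness.

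\begin{proposition}\label{prop standard}
If $N\ge256/\mu$, then $\cT_\infty\ge cN\left[1+B+(A\kappa+C)/\epsilon^2\right]$.
\end{proposition}
\begin{proof}
Take $M=\lfloor\mu N/256\rfloor$ and $f(y,v)=F_M(y)+\frac\kappa4\cos(v/\sqrt\kappa)$. This function satisfies Assumption \ref{ass 1}, and $f-f^*\ge\kappa/2$ on the hyperplane $v=0$. Let $\zeta$ be a Bernoulli variable with mean $q$, and consider two oracles.

The first returns $\zeta\nabla f/q$, with $q=1/(1+B)$. Its variance is $B\|\nabla f\|^2$.

The second is exact when $v\ne0$ or $y_M\ne0$. Otherwise, let $i$ be the smallest index such that $y_i=\dots=y_M=0$. The oracle multiplies the $i$-th partial derivative by $\zeta/q$, with $1/q=1+(A\kappa/2+C)/(4\epsilon^2)$, and leaves the others exact. This derivative is at most $2\epsilon$ in absolute value by (U2) and (U3), so the variance is at most $A\kappa/2+C$.

Both oracles satisfy Assumptions \ref{ass 2} and \ref{ass 3}, and with either of them all queries have $v=0$. Each call reveals at most one new chain coordinate, and does so with conditional probability at most $q$. An $\epsilon$-stationary query requires all $M$ coordinates. By Markov's inequality, success with probability $2/3$ takes at least $2M/(3q)$ calls. The larger of the two resulting bounds gives the claim.
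\end{proof}

\subsection{From Amplifiers to Lower Bounds}\label{sec reduction}
Consider $n$ consecutive chain coordinates during $\tau$ queries. Suppose that they start at zero, that the preceding coordinate takes arbitrary values $Y_{t,0}$, and that the following coordinate stays at $Y_{t,n+1}=0$. Under weights $H$ and exact gradients, they evolve according to
\begin{align}\label{block}
Y_{t,i}=-\sum_{s<t}H_{t,s}\left[U_2(Y_{s,i-1},Y_{s,i})+U_1(Y_{s,i},Y_{s,i+1})\right],\qquad i\in[n],\ t\in[\tau].
\end{align}

\begin{definition}[Amplifier]\label{def amp}
An $(n,\tau,\Gamma)$-amplifier for a class of weights consists of a function $\Phi\in C^2(\mR^D)$ satisfying \eqref{Phi}, a unit vector $v\in\mR^D$, and an oracle $\cG$ with
\[
\mE\,\cG(u)=\nabla\Phi(u),\qquad\mE\|\cG(u)-\nabla\Phi(u)\|^2\le\tfrac12\|\nabla\Phi(u)\|^2\qquad\text{for all }u.
\]
We require the following for every $H$ in the class and every sequence $(Y_{t,0})_{t\in[\tau]}$. If $Y$ is given by \eqref{block} and
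\begin{align}\label{trap}
u_t=-\sum_{s<t}H_{t,s}\left[\cG(u_s)+U_2(Y_{s,0},Y_{s,1})\,v\right],
\end{align}
where each $\cG(u_s)$ uses one fresh sample, then with probability at least $0.99$,
\begin{align}\label{gain}
\|\nabla\Phi(u_t)\|\ge\re^{\Gamma}\,|U_2(Y_{t,n},0)|\qquad\text{for all }t\in[\tau].
\end{align}
\end{definition}

The quantity $U_2(Y_{t,n},0)$ is the scaled partial derivative that would reveal the next coordinate. Thus \eqref{gain} says that this derivative is always much smaller than the gradient of $\Phi$. For the rest of the section, let
\begin{align}\label{parameters}
m=4R,\qquad\rho=\sqrt{\frac{\kappa}{2m}},\qquad n=\left\lfloor\frac{\mu N}{256\,m}\right\rfloor-1.
\end{align}

\begin{proposition}\label{prop reduction}
Let $B\ge1$, $\rho\ge\rho_0$ and $n\ge2$. Suppose that there is an $(n,\tau,\Gamma)$-amplifier for all real weights, where $\tau\ge1$ and
\begin{align}\label{conditions}
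400\,\tau\le\re^{\Gamma/2},\qquad800K\tau\log\rho\le\Gamma\rho.
\end{align}
Then $\cT_R\ge(1+B)m\tau/16$. If the amplifier is for non-negative weights only, the same bound holds for $\cT_R^+$.
\end{proposition}
\begin{proof}
Let $q=1/(100\tau)$ and $\beta=(1+B)/2\ge1$. Draw $Z_1,\dots,Z_m$ independently and uniformly from $[0,\Gamma/2]$. We build an instance for each value of $(Z_j)$, and show that every admissible method with at most $\beta m\tau/8$ calls has average success probability below $2/3$. Some fixed value of $(Z_j)$ then defeats the method.

\medskip\noindent\textbf{The objective.}
Let $M=m(n+1)$. Divide the chain coordinates into $m$ consecutive groups $y^j=(y_0^j,\dots,y_n^j)$, and write $Y_i^j=y_i^j/\lambda$. Set
\[
w_j=\frac{\lambda\sqrt q}{2}\re^{-Z_j},\qquad\Phi_j(u)=w_j^2\Phi(u/w_j),\qquad f(y,u^1,\dots,u^m)=F_M(y)+\sum_{j=1}^m\Phi_j^\sharp(u^j).
\]
Each $\Phi_j$ satisfies \eqref{Phi}. By Lemmas \ref{lem walls} and \ref{lem chain}, $f$ satisfies \eqref{hessian}, and $f(0)-f^*\le\kappa/2+m\rho^2=\kappa$. We refer to $(y^j,u^j)$ as block $j$.

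\medskip\noindent\textbf{The oracle.}
First define a random vector $G(x)$. Its $y$-part is $\nabla F_M(y)$. Its $u^j$-part is $\nabla\Phi_j^\sharp(u^j)$ if $\|u^j\|\in S$, and $w_j\cG(u^j/w_j)$ otherwise, with independent samples for different $j$. Then $G$ is unbiased and has variance at most $\frac12\|\nabla f\|^2$.

Next, define a deterministic vector $\Xi(x)$, whose only non-zero entries are the following.
\begin{itemize}
\item \emph{Push.} The $u^j$-part of $\Xi$ is $w_jU_2(Y_0^j,Y_1^j)\,v$.
\item \emph{Concealment.} For $j<m$, the $y_0^{j+1}$-entry of $\Xi$ is $-\lambda U_2(Y_n^j,Y_0^{j+1})$, provided that
\begin{align}\label{hide}
\lambda\,|U_2(Y_n^j,Y_0^{j+1})|\le\frac{\sqrt q}{2}\|\nabla\Phi_j^\sharp(u^j)\|.
\end{align}
\end{itemize}
By (U1), the push in block $j$ has norm at most $\frac{\sqrt q}2|\partial F_M/\partial y_1^j|$. Together with \eqref{hide}, this gives $\|\Xi\|^2\le\frac q4\|\nabla f\|^2$ everywhere.

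Let $\eta$ equal $1$ with probability $1-q$, and $-(1-q)/q$ with probability $q$. Then $\mE\eta=0$ and $\mE\eta^2\le1/q$. Let $\zeta$ be a Bernoulli variable with mean $1/\beta$. With $\zeta,\eta,G$ independent, the oracle returns
\[
g(x)=\beta\zeta\left(G(x)+\eta\,\Xi(x)\right).
\]
It is unbiased, and $\mE\|g\|^2\le\beta(1+\frac12+\frac14)\|\nabla f\|^2\le(1+B)\|\nabla f\|^2$. So Assumptions \ref{ass 1}--\ref{ass 3} hold. Call a query \emph{effective} if $\zeta=1$. All other queries are answered by zero.

\medskip\noindent\textbf{Crossing one block.}
Let $t_j$ be the index of the first oracle call whose answer is non-zero on block $j$, with $t_j=\infty$ if there is none. Suppose that a query vanishes on blocks $j,\dots,m$. Since $\cG(0)=0$, its answer vanishes on these blocks too, except possibly at $y_0^j$, and the answer does not depend on $Z_j$. Hence the finite $t_j$ are strictly increasing, and the history up to and including $t_j$ is independent of $Z_j$.

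For $j<m$, say that block $j$ is \emph{crossed quickly} if $t_j$ and $t_{j+1}$ are finite, lie in the same round, and the interval $(t_j,t_{j+1}]$ contains at most $\tau$ effective queries. We claim that
\begin{align}\label{quick}
\mathbb P(\text{block $j$ is crossed quickly})\le0.03.
\end{align}
Condition on the history up to and including $t_j<\infty$, on the randomness of the method, on all variables $\zeta$, and on all $Z_i$ with $i\ne j$. The points $a_t$ and the weights of the current round are then fixed, and the $a_t$ vanish on blocks $j,\dots,m$. The variable $Z_j$ is still uniform. Consider the next $\tau$ effective queries of this round, or all the remaining ones if there are fewer.

We define an auxiliary run over these queries. It uses the same samples as the real run, with three changes:
\begin{enumerate}[(i)]
\item $\eta$ is always $1$;
\item the $u^j$-part of $G$ is $w_j\cG(u^j/w_j)$, even if $\|u^j\|\in S$;
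\item the $y_0^{j+1}$-entry of every answer is $0$.
\end{enumerate}
In the auxiliary run, all queries and answers vanish on blocks $j+1,\dots,m$. The test \eqref{hide} for block $j$ was the only way in which $u^j$ influenced other coordinates, and (iii) removes it. So all coordinates other than $u^j$ evolve independently of $Z_j$ and of the samples used by $\cG$ in block $j$.

Consequently, $(Y_1^j,\dots,Y_n^j)$ follows \eqref{block}, where the weights are $\beta$ times those of the method, restricted to the effective queries. Moreover, $u_t^j=w_ju_t$, where $u_t$ follows \eqref{trap} and is independent of $Z_j$. Consider three events.
\begin{enumerate}[(E1)]
\item The real variables $\eta$ equal $1$ at all these queries. This fails with probability at most $\tau q=0.01$.
\item The auxiliary run satisfies \eqref{gain}. This fails with probability at most $0.01$.
\item The auxiliary run has $w_j\|u_t\|\notin S$ for all $t$. Since $\log w_j$ is uniform on an interval of length $\Gamma/2$, \eqref{log measure} and \eqref{conditions} bound the failure probability by $\tau\cdot\frac2\Gamma\cdot\frac{4K\log\rho}{\rho}\le0.01$.
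\end{enumerate}
On their intersection, the real and auxiliary runs coincide, by induction over the queries. Indeed, (E1) and (E3) show that changes (i) and (ii) have no effect. By (E2), (E3) and \eqref{conditions},
\[
\frac{\sqrt q}{2}\|\nabla\Phi_j^\sharp(u_t^j)\|=\frac{\sqrt q}{2}w_j\|\nabla\Phi(u_t)\|\ge\frac{q\,\re^{\Gamma/2}}{4}\,\lambda|U_2(Y^j_{t,n},0)|\ge\lambda|U_2(Y^j_{t,n},0)|.
\]
Thus \eqref{hide} holds, and $\Xi$ cancels the derivative $\partial f/\partial y_0^{j+1}=\lambda U_2(Y^j_{t,n},0)$. So change (iii) has no effect either. None of these answers is non-zero on block $j+1$, which proves \eqref{quick}.

\medskip\noindent\textbf{Counting blocks.}
By Lemma \ref{lem chain}, success requires $t_m<\infty$. The expected number of effective queries is at most $m\tau/8$, so it exceeds $m\tau/4$ with probability at most $1/2$. Suppose that it does not, and that $t_m<\infty$. Among the $m-1$ pairs $(t_j,t_{j+1})$, at most $R-1$ lie in different rounds, and at most $m/4$ enclose more than $\tau$ effective queries. Hence at least $m-R-m/4=m/2$ blocks are crossed quickly. By \eqref{quick} and Markov's inequality, this has probability at most $0.06$. The success probability is therefore at most $0.56<2/3$.
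\end{proof}

In the next two subsections, we may assume that $\kappa/R$, and hence $\rho$, exceeds a large absolute constant. Otherwise Theorems \ref{thm nonneg} and \ref{thm signed} follow from Proposition \ref{prop standard}, with $N_0=256/\mu$. Since $N\ge\kappa$, the choice \eqref{parameters} then gives
\begin{align}\label{n large}
n\ge c\rho^2,\qquad mn\ge cN.
\end{align}

\subsection{Non-negative Weights}\label{sec nonneg}
For non-negative weights, a one-dimensional concave quadratic is enough.

\begin{lemma}\label{lem amp nonneg}
If $n$ exceeds an absolute constant, then for every $\tau$ there is an $(n,\tau,n/2)$-amplifier for non-negative weights.
\end{lemma}
\begin{proof}
Take $D=1$, $\Phi(u)=-u^2/(2K)$, $\cG=\Phi'$ and $v=1$. With $\nu_s=|U_2(Y_{s,0},Y_{s,1})|$, the recursion \eqref{trap} becomes
\[
u_t=\sum_{s<t}H_{t,s}\left(u_s/K+\nu_s\right).
\]
Let $M_t=\max_{i\in[n]}2^{i-1}|Y_{t,i}|$. By \eqref{block} and (U2),
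\[
M_t\le\sum_{s<t}H_{t,s}\left(\frac{3M_s}{10K}+\nu_s\right).
\]
As the weights are non-negative, induction gives $u_t\ge M_t$. If $U_2(Y_{t,n},0)\ne0$, then $|Y_{t,n}|>1/2$, and so $|\Phi'(u_t)|\ge2^{n-2}/K\ge\re^{n/2}$ for large $n$. Since $|U_2(\cdot,0)|\le1$, this proves \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm nonneg}]
Take $\Gamma=n/2$ and $\tau=\lfloor n\rho/(1600K\log\rho)\rfloor$. The second condition in \eqref{conditions} holds by this choice. By \eqref{n large}, $\tau\le\cO(n^{3/2})$, so the first holds for large $\rho$. Proposition \ref{prop reduction} and Lemma \ref{lem amp nonneg} give
\[
\cT_R^+\ge c(1+B)N\frac{\rho}{\log\rho},\qquad\text{where }\rho=\sqrt{\frac{\kappa}{8R}}.
\]
Combining this with Proposition \ref{prop standard} completes the proof.
\end{proof}

\subsection{Arbitrary Real Weights}\label{sec signed}
With weights of both signs, the comparison $u_t\ge M_t$ is no longer available. Instead, we let the trap reproduce the motion of the chain exactly, with coordinate $i$ magnified in proportion to $\re^{\delta i}$. A linear recursion commutes with such a magnification, whatever its weights are.

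The magnified vector field is not a gradient. However, its relative distance from a gradient is only $\cO(\delta)$. An unbiased oracle can therefore return it, except with probability $\cO(\delta^2)$ per call. We use so many independent copies that, with high probability, one of them never meets the exception. Dividing the push among the copies loses a factor $\re^{\cO(\delta^2\tau)}$, while the magnification gains $\re^{\delta n}$. The best choice is $\delta$ of order $n/\tau$.

\begin{lemma}\label{lem amp signed}
For all integers $\tau\ge n\ge2$, there is an $(n,\tau,\Gamma)$-amplifier for all real weights, whenever
\[
\Gamma\le\frac{n^2}{32\tau}-\log\left(12\sqrt{\tau/n}\right).
\]
\end{lemma}
\begin{proof}
Let
\[
\delta=\frac{n}{16\tau}\le\frac1{16},\qquad p=8\delta^2,\qquad J=\left\lceil5\re^{16\delta^2\tau}\right\rceil\le6\re^{16\delta^2\tau}.
\]

\noindent\textbf{One copy.}
A copy has $n+\tau$ coordinates. The first $n$ imitate the block. The other $\tau$ form a tail, which keeps the gradient large after the block has been crossed. Define the scales
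\[
s_i=\frac{\re^{\delta(i-1)}}{\sqrt J}\quad(i\le n),\qquad s_i=\sqrt\delta\,s_n\quad(n<i\le n+\tau).
\]
For $u\in\mR^{n+\tau}$, write $z_i=u_i/s_i$, and let
\[
\Psi(u)=\sum_{i=2}^{n+\tau}s_i^2\,U(z_{i-1},z_i)+s_n^2\,U(z_n,0).
\]
Since $s_i/s_{i-1}\le2$, each term in the sum has a Hessian of norm at most $4/(10K)$. Separating even and odd $i$, and adding the last term, gives $\|\nabla^2\Psi\|\le9/(10K)$. By (U2), $\Psi$ satisfies \eqref{Phi}.

Put $e_1=0$ and $e_i=U_2(z_{i-1},z_i)$ for $i\ge2$. Then
\begin{align*}
\partial_i\Psi&=s_i\left[e_i+\re^{2\delta}U_1(z_i,z_{i+1})\right]\qquad(i<n),\\
\partial_n\Psi&=s_n\left[e_n+U_1(z_n,0)+\delta\,U_1(z_n,z_{n+1})\right].
\end{align*}
Define a vector field $V$ by
\[
V_i=s_i\left[e_i+U_1(z_i,z_{i+1})\right]\ \ (i<n),\qquad V_n=s_n\left[e_n+U_1(z_n,0)\right],\qquad V_i=\partial_i\Psi\ \ (i>n).
\]
By (U1), all terms in these brackets have the same sign. Hence $|V_i-\partial_i\Psi|\le(1-\re^{-2\delta})|\partial_i\Psi|$ for $i<n$. Using (U4) as well, $|V_n-\partial_n\Psi|\le2\delta|\partial_n\Psi|$. Therefore, at every point,
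\begin{align}\label{relative}
\|V-\nabla\Psi\|\le2\delta\|\nabla\Psi\|.
\end{align}
The oracle of a copy returns $V$ with probability $1-p$, and $\nabla\Psi-\frac{1-p}{p}(V-\nabla\Psi)$ with probability $p$. It is unbiased. By \eqref{relative}, its variance is at most $4\delta^2\|\nabla\Psi\|^2/p=\frac12\|\nabla\Psi\|^2$.

\medskip\noindent\textbf{The amplifier.}
Let $\Phi$ be the sum of $J$ copies of $\Psi$ on disjoint coordinates, and let $\cG$ apply the above oracle independently in each copy. Let $v$ have the entry $1/\sqrt J=s_1$ at the first coordinate of each copy, and zeros elsewhere. It remains to verify \eqref{gain}.

Call a copy \emph{faithful} if its oracle takes the first branch at all $\tau$ calls. Each copy is faithful with probability $(1-p)^\tau\ge\re^{-2p\tau}=\re^{-16\delta^2\tau}$, independently of the others. A faithful copy thus exists with probability at least $1-\re^{-5}>0.99$. Fix one, and denote its scaled coordinates at time $t$ by $z_{t,i}$.

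For $i\le n$, divide coordinate $i$ of \eqref{trap} by $s_i$. The result has the form \eqref{block}, with the push supplying the term $U_2(Y_{s,0},Y_{s,1})$ for $i=1$. By induction on $t$,
\[
z_{t,i}=Y_{t,i}\qquad\text{for all }i\in[n],\ t\in[\tau].
\]
This identity holds for every real $H$.

By (U2), each answer extends the support within the copy by at most one coordinate. Hence $z_{t,n+\tau}=0$ for all $t\in[\tau]$. Let $i>n$ be the first tail index with $|z_{t,i}|<1$. Either $i=n+1$ and $z_{t,i-1}=Y_{t,n}$, or $|z_{t,i-1}|\ge1$. In both cases, (U1) and (U3) give
\[
\|\nabla\Phi(u_t)\|\ge s_{n+1}\,|U_2(z_{t,i-1},z_{t,i})|\ge s_{n+1}\,|U_2(Y_{t,n},0)|.
\]
Finally,
\[
s_{n+1}\ge\sqrt{\delta/6}\;\re^{\delta(n-1)-8\delta^2\tau}\ge\frac{\sqrt\delta}{3}\,\re^{n^2/(32\tau)}=\frac1{12}\sqrt{\frac n\tau}\;\re^{n^2/(32\tau)}\ge\re^\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm signed}]
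Take
\[
\tau=\left\lfloor n\sqrt{\frac{\rho}{51200K\log\rho}}\right\rfloor,\qquad\Gamma=\frac{n^2}{64\tau}.
\]
The second condition in \eqref{conditions} holds by this choice. For large $\rho$, \eqref{n large} gives $n\le\tau\le\cO(n^{5/4})$, and hence $\Gamma\ge cn^{3/4}$. So the first condition in \eqref{conditions} holds as well, and $\Gamma\ge\log(12\sqrt{\tau/n})$. The latter is the hypothesis of Lemma \ref{lem amp signed}. Proposition \ref{prop reduction} now yields
\[
\cT_R\ge c(1+B)N\sqrt{\frac{\rho}{\log\rho}},\qquad\text{where }\rho=\sqrt{\frac{\kappa}{8R}}.
\]
Combining this with Proposition \ref{prop standard} completes the proof.
\end{proof}

\section{Conclusion}
We studied the trade-off between oracle calls and rounds of adaptivity for non-convex $(L_0,L_1)$-smooth problems under relaxed affine variance, among methods that move in the span of the observed gradients. When $B\ge1$ and the multiplicative noise dominates, a method with $R\le\kappa$ rounds and non-negative weights loses a factor $\sqrt{\kappa/R}$, up to a logarithm, and safeguarded RSAG loses no more. In the same regime, $\Theta(\kappa)$ rounds are necessary and sufficient for the optimal complexity, whatever the signs of the weights.

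Several questions remain open. The exponent of $\kappa/R$ for real weights is only known to lie in $[1/4,1/2]$. Our lower bounds use multiplicative noise that is bounded in variance, so they do not cover exact gradients or the almost-sure noise model of \cite{yu2025}. They also use the span condition and a large dimension, which for real weights is exponential in $n^2/\tau$.

\appendix
\section{Complementary Lemmas}
\begin{lemma}\label{lem basic}
Let $f$ be $(1,1)$-smooth with $f^*=0$.
\begin{enumerate}[(i)]
\item If $\|y-x\|\le1$, then $f(y)\le f(x)+\la\nabla f(x),y-x\ra+\frac{1+\|\nabla f(x)\|}{2}\|y-x\|^2$.
\item For all $x,y$, we have $f(y)+\frac12\le\left(f(x)+\frac12\right)\re^{2\|y-x\|}$.
\item The map $h=\nabla f/\max\{1,\|\nabla f\|\}$ is $2$-Lipschitz on $\mR^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the descent lemma of \cite{zhang2020improved}. It follows by integrating Definition \ref{def smooth} along the segment from $x$ to $y$.

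For (ii), let $G=\|\nabla f(x)\|$ and apply (i) with $y=x-\nabla f(x)/(1+G)$. Since $f(y)\ge0$, we get $G^2\le2(1+G)f(x)$, and hence $G\le2f(x)+1$. Thus $\log(f+\frac12)$ is $2$-Lipschitz.

For (iii), let $\pi$ be the projection onto the unit ball, so that $h=\pi\circ\nabla f$. For vectors $v,w$, let $r=\max\{1,\min\{\|v\|,\|w\|\}\}$. Then $\pi(v)=\pi(v/r)$ and $\pi(w)=\pi(w/r)$, so $\|\pi(v)-\pi(w)\|\le\|v-w\|/r$. Consequently, at every $x$,
\[
\limsup_{y\to x}\frac{\|h(y)-h(x)\|}{\|y-x\|}\le\frac{1+G}{\max\{1,G\}}\le2.
\]
Applying this bound along segments proves the claim.
\end{proof}

\begin{lemma}\label{lem gronwall}
A $C^2$ function satisfying \eqref{hessian} is $(1,1)$-smooth.
\end{lemma}
\begin{proof}
Let $r=\|y-x\|\le1$. Gr\"onwall's inequality along the segment gives
\[
\|\nabla f(y)-\nabla f(x)\|\le\left(1+\|\nabla f(x)\|\right)\left(\re^{r/2}-1\right)\le\left(1+\|\nabla f(x)\|\right)r.\qedhere
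\]
\end{proof}

\section{Omitted Proofs}\label{app walls}
\begin{proof}[Proof of Lemma \ref{lem walls}]
A radial step added directly to $\Phi$ could cancel $\nabla\Phi$ at a point of large curvature. We therefore first make $\Phi$ radially constant on part of each shell, and place the step there.

Choose $\rho_0\ge4$ so that $K\log P<P$ for all $P\ge\rho_0$. The intervals that form $S$ are then disjoint. We construct $C^2$ functions $r,\omega$ on $[0,\infty)$ such that $r(x)=x$ and $\omega'(x)=0$ for $x\notin S$, and $\omega(0)=0$.

Fix $P=\rho_i$. Divide $[P,P+K\log P]$ into four consecutive intervals $I_1,\dots,I_4$ of length $\ell=500\log P$. On each of them, let $t\in[0,1]$ be the relative position of $x$.
\begin{itemize}
\item On $I_1$, let $r'=(\re^\chi-1)/P$ with $\chi=\log(1+P)\cos^2(\pi t/2)$. Then $r'$ decreases from $1$ to $0$.
\item On $I_2$, let $r'=0$, and let $\omega'=\re^\chi-1$ with $\chi=\frac{\ell}{8\pi}\sin^2(\pi t)$. On the other three intervals, $\omega'=0$.
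\item On $I_3$, let $r'$ be the mirror image of its profile on $I_1$.
\item On $I_4$, let $r'=1+a\sin^2(\pi t)$. The constant $a\in[0,6]$ is chosen so that $r(x)=x$ at the right endpoint. This is possible because $x-r(x)\in[0,3\ell]$ at the left endpoint.
\end{itemize}
In each case $|d\chi/dx|\le1/8$, and $|r''|\le6\pi/\ell\le1/8$ on $I_4$. So, throughout the shell,
\begin{align}\label{profiles}
0\le r\le x\le2P,\qquad0\le r'\le7,\qquad|r''|\le\frac{r'+1/P}{8},\qquad|\omega''|\le\frac{1+\omega'}{8},\qquad r'\omega'=0.
\end{align}
On the middle half of $I_2$ we have $\chi\ge\ell/(16\pi)\ge9\log P$. Hence $\omega$ increases by at least $P^9-1\ge16P^2$ across the shell.

For $u\ne0$, write $x=\|u\|$ and $e=u/x$, and define
\[
\Phi^\sharp(u)=\Phi\left(r(x)e\right)+\omega(x),\qquad\Phi^\sharp(0)=0.
\]
This function is $C^2$. On each component of $\{\|u\|\notin S\}$ it equals $\Phi$ plus a constant, so \eqref{hessian} holds there. By \eqref{Phi}, $\Phi^\sharp(u)\ge-x^2/(2K)+\omega(x)$. The right side is at least $-\rho^2$ for $x\le2\rho$. For $x\in[2\rho_i,4\rho_i]$ it is non-negative, since $\omega(x)\ge16\rho_i^2\ge x^2$. Thus $\inf\Phi^\sharp\ge-\rho^2$.

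It remains to check \eqref{hessian} on a shell. Let $G=\nabla\Phi(r(x)e)$, so that $\|G\|\le x/K$. The radial derivative of $\Phi^\sharp$ is $r'\la G,e\ra+\omega'$. At most one of these two terms is non-zero, and therefore
\begin{align}\label{radial}
r'|\la G,e\ra|+\omega'\le\|\nabla\Phi^\sharp(u)\|.
\end{align}
Let $\eta=r/x\in[0,1]$, so that $|\eta'|\le7/x$. The Jacobian of $u\mapsto r(x)e$ is $\mathsf J=r'ee^\top+\eta(I-ee^\top)$, which has norm at most $7$. The chain rule gives
\begin{align*}
\nabla^2\Phi^\sharp={}&\mathsf J\,\nabla^2\Phi(re)\,\mathsf J+(r''-2\eta')\la G,e\ra ee^\top+\eta'\la G,e\ra(I-ee^\top)+\eta'(eG^\top+Ge^\top)\\
&+\omega''ee^\top+\frac{\omega'}{x}(I-ee^\top).
\end{align*}
Using \eqref{profiles} and \eqref{radial}, we conclude that
\begin{align*}
\|\nabla^2\Phi^\sharp\|&\le\frac{49}{K}+\frac{35}{K}+|r''||\la G,e\ra|+|\omega''|+\frac{\omega'}{x}\\
&\le\frac{85}{K}+\frac18+\left(\frac18+\frac1x\right)\|\nabla\Phi^\sharp\|\le\frac12\left(1+\|\nabla\Phi^\sharp\|\right).\qedhere
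\end{align*}
\end{proof}

\end{document}
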